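# THE BEST NONNEGATIVE KERNEL AND WINDOW WIDTH FOR DENSITY ESTIMATION IN $L_1$ WHEN THE DIMENSION GROWS

Claude

*Autonomous unpublished manuscript*

*Abstract*

We study the total variation error of the Rosenblatt–Parzen estimate as the dimension $p$ and the sample size $n$ both tend to infinity. The kernel may be any probability density, chosen with knowledge of the sample and of the true density $f$. When $n^{2/p}=o(p)$, we bound the error from below, for every $f$, by the concentration function of $\log f(X)$. It follows that every log-concave density needs at least $(cp)^{p/4}$ observations for a fixed error below one, and we find the best $c$. We determine the least error, up to $o(1)$, for independent identically distributed coordinates with a fixed regular density. We do the same for the most favourable density when $n^{2/p}$ has a finite limit outside a countable set. For spherically symmetric log-concave densities and $n^{2/p}=o(p)$, the least error is attained by the Epanechnikov kernel with a window computed from one nearest-neighbour distance.

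*Key words and phrases*: kernel estimate; window width; total variation; growing dimension; entropy power inequality.

*AMS subject classification*: 62G07, 62G20.

**1.** Suppose that $X_1,\dots,X_n$ are independent copies of a random vector $X$ with density $f$ on $R^p$. The Rosenblatt–Parzen estimate with kernel $K$ and window width $a>0$ is
$$f_n(x,a)=\frac{a^p}{n}\sum_{i=1}^nK(a(x-X_i)).\tag{1}$$
One wants to know how small its error can be made by the choice of $K$ and $a$, and whether a choice based on the sample alone does as well.

For fixed $p$ much is known. Absava [1], extending a theorem of Nadaraya [2], estimated the unknown constant in the optimal window of a product kernel and showed that the leading term of the mean integrated square error is preserved. Stone [3] obtained $L_2$ optimality for bounded densities, and Devroye and Lugosi [4] obtained $L_1$ optimality within a factor 3 for all densities. Distribution-free $L_1$ lower bounds on the line are due to Devroye and Penrod [5]; for multivariate asymptotic bounds see [6].

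These results let $n\to\infty$ first, so they do not say how many observations a high dimension requires. For the normal density and particular kernels this has been studied numerically since Epanechnikov [7]; see [8], [9]. McDonald [10] found minimax rates over smoothness classes for growing $p$. The closest work is that of Biroli and Mézard [11]. For $n=e^{\alpha p}$, a family of radial kernels and densities with a concentration property, they describe the fluctuations of (1) at a point and the best window for Kullback–Leibler loss.

Here we optimize over all nonnegative kernels. Absorbing the window into the kernel, put
$$f_{n,K}(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad V(g,f)=\frac12\int|g-f|,\qquad D_n(f)=E\inf_KV(f_{n,K},f),$$
where $K$ runs over all probability densities. The infimum is measurable because $L_1$ is separable. It stands inside the expectation, so $D_n(f)$ is a lower bound for every rule that selects a window, a bandwidth matrix or a nonnegative kernel from the data. Write
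$$N=n^{2/p},\qquad \lambda=\frac{p}{2N},\qquad Q_f(\ell)=\sup_tP\{t\le\log f(X)\le t+\ell\},$$
and let $\Phi$ be the standard normal distribution function. All limits are taken as $n,p\to\infty$, with $f$ depending on $p$. We prove the following.

- If $\lambda\to\infty$, then $D_n(f)\ge Q_f((1-o(1))\lambda)-o(1)$ for every density (Theorem 1). Hence $D_n(f)\ge2\Phi(\sqrt p/(4N))-1-o(1)$ for every log-concave density, and this is sharp (Corollaries 1 and 2).
- If the coordinates are independent with a fixed regular density, then $D_n(f)=2\Phi(C\sqrt p/N)-1+o(1)$, where $C$ is the value of a one-dimensional convex problem. Product kernels attain this value (Theorem 2).
- If $N$ has a finite limit outside a countable set, we find the limit of $\inf_fD_n(f)$. It equals $1/e$ whenever $\lim N<2$ (Theorem 3).
- If $f$ is spherically symmetric and log-concave, and $\lambda+\operatorname{Var}\log f(X)\to\infty$, then an explicit window attains $D_n(f)+o(1)$ (Theorem 4). For normal densities this error is $2\Phi(\sqrt{p/8}\,/N)-1+o(1)$.

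The idea of the lower bound is as follows. The part of a kernel that is much higher than $nf$ is wasted. The rest occupies a large volume, and therefore carries its mass to places where $\log f$ is smaller by about $\lambda$ or more. This second statement is a form of the entropy power inequality. We obtain it from the sharp Young inequality, following Lieb's derivation [12]; it is also related to the restricted Minkowski sums of Szarek and Voiculescu [13]. What we add is a version for the empirical measure that holds for all kernels at once.

Below, $|B|$ is the Lebesgue measure of a set $B$, $C_p$ is the volume of the unit ball, and $\phi_t$ is the centred normal density with covariance $tI$. Densities are Borel and finite everywhere.

**2.** We begin with the lower bound. Given the sample and $K$, let $\Pi_K$ be the law of a pair $(x,z)$ in which $x$ is uniform on the sample and $z$ is independent with density $K$. We may assume $f(x)>0$ and $K(z)>0$. For a fixed $M>0$, call the pair *retained* if $K(z)\le Mf(x+z)$.

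**Lemma 1.** *For every $K$ and every Borel function $0\le\psi\le1$,*
$$V(f_{n,K},f)\ge\int\psi f-\int_{\rm retained}\psi(x+z)\,d\Pi_K-\frac nM .$$

**Proof.** Let $B$ be the set of $y$ such that $K(y-X_i)>Mf(y)$ for some $i$. On $B$ we have $f\le nf_{n,K}/M$, so $\int_Bf\le n/M$. For $y\notin B$ all pairs $(X_i,y-X_i)$ are retained. It remains to use $V(f_{n,K},f)\ge\int_{B^c}\psi\,(f-f_{n,K})$. □

We need the sharp Young inequality [14], [15]. Put $A(x)=-x\log x+(1-x)\log(1-x)$. For $x,y\in(0,1]$ with $x+y>1$,
$$\|F*G\|_{1/(x+y-1)}\le e^{\frac p2[A(x)+A(y)-A(x+y-1)]}\,\|F\|_{1/x}\|G\|_{1/y}.\tag{2}$$

Fix $0<\theta\le1/2$. For $0<\beta\le1$ and $\alpha=1-\beta$, call a pair *$\beta$-regular* if
$$f(x+z)<c_\beta f(x)^{\alpha}K(z)^\beta,\qquad c_\beta=(\alpha^\alpha\beta^\beta)^{p/2}e^{2p\beta\theta}.\tag{3}$$

**Lemma 2.** *There is a random variable $\zeta_\beta$, not depending on $K$, such that for every $K$ the pairs that are not $\beta$-regular have $\Pi_K$-measure at most $\zeta_\beta$, and*
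$$E\zeta_\beta\le5e^{-p\beta\theta^2/2}+\frac2{n\beta\theta}.$$

**Proof.** Put $\gamma=\beta\theta$. For $u>0$ let $q(z,u)=P\{f(X+z)\ge c_\beta f(X)^\alpha u^\beta\}$, and let $q_n(z,u)$ be the frequency of this event in the sample. By Markov's inequality,
$$q(z,u)\le G(z)u^{-\gamma},\qquad G(z)=c_\beta^{-\theta}\int f(x+z)^\theta f(x)^{1-\alpha\theta}dx .$$
Expanding $(1-x)\log(1-x)$ and using $1-\alpha^k\le k\beta$, we find
$$A(\theta)+A(1-\alpha\theta)-A(\gamma)=\theta\log(\alpha^\alpha\beta^\beta)+\sum_{k\ge2}\frac{\theta^k(1-\alpha^k-\beta^k)}{k(k-1)}\le\theta\log(\alpha^\alpha\beta^\beta)+2\beta\theta^2 .$$
Thus (2), with $x=\theta$ and $y=1-\alpha\theta$, gives $\|G\|_{1/\gamma}\le e^{-p\beta\theta^2}$.

Let $\delta=e^{1-p\beta\theta^2/2}+2/(n\gamma)$. If $\delta\ge1$, take $\zeta_\beta=1$. Otherwise, since $q_n$ is nonincreasing in $u$, every $K$ satisfies
$$\int K(z)\,q_n(z,K(z))\,dz\le\delta+\int\!\!\int_0^\infty1\{q_n(z,u)\ge\delta\}\,du\,dz=:\zeta_\beta .$$
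The left side is the measure to be bounded. For $k=\lceil n\delta\rceil$ we have $k\gamma\ge2$ and
$$P\{q_n(z,u)\ge\delta\}\le\binom nkq(z,u)^k\le\big(eG(z)u^{-\gamma}/\delta\big)^k .$$
Integrating the minimum of this bound and 1, we obtain
$$E\zeta_\beta-\delta\le\frac{k\gamma}{k\gamma-1}\int(eG/\delta)^{1/\gamma}dz\le2e^{-p\theta/2}.$$
This implies the assertion. □

**Theorem 1.** *For all $n$ and $p$, every density $f$ on $R^p$ and every $0<\theta\le1/32$,*
$$D_n(f)\ge Q_f\big((1-17\theta)\lambda\big)-6e^{-\lambda\theta^2/2}-\frac{3N}{n\theta}.\tag{4}$$

**Proof.** Take $\beta=\min(3/4,\,e^{-\theta}/N)$ and $M=\beta^{-p/2}$. Then $\beta\ge3/(4N)$ and $n/M\le e^{-p\theta/2}$. For a retained $\beta$-regular pair, substituting $K(z)\le Mf(x+z)$ in (3) gives
$$\log\frac{f(x+z)}{f(x)}<\frac p2\log(1-\beta)+\frac{2p\beta\theta}{1-\beta}.$$
If $\beta=e^{-\theta}/N$, the right side is at most $-\lambda e^{-\theta}(1-16\theta)$. If $\beta=3/4$, it equals $-p\log2+6p\theta\le-p/2\le-\lambda$. In both cases it is at most $-\ell$, where $\ell=(1-17\theta)\lambda$.

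Apply Lemma 1 with $\psi=1\{\log f\ge t\}$. A retained $\beta$-regular pair with $\psi(x+z)=1$ has $\log f(x)>t+\ell$. Hence, for all $K$,
$$V(f_{n,K},f)\ge P\{\log f(X)\ge t\}-\frac1n\sum_{i=1}^n1\{\log f(X_i)>t+\ell\}-\zeta_\beta-\frac nM .\tag{5}$$
Take the infimum over $K$, then the expectation, then the supremum over $t$. Lemma 2 gives (4). □

Since $N/n\to0$, the remainder in (4) tends to zero when $\lambda\to\infty$, even if $\theta\to0$ slowly enough. In particular $D_n(f)\to1$ if $\lambda\to\infty$ and $\operatorname{Var}\log f(X)=o(\lambda^2)$.

For log-concave densities the concentration of $\log f(X)$ was discovered by Bobkov and Madiman [16]. The sharp bound
$$\operatorname{Var}\log f(X)\le p\tag{6}$$
is due to Nguyen and to Wang; see [17]. We need its counterpart for the concentration function.

**Lemma 3.** *Uniformly in $\ell\ge0$ and in log-concave densities $f$ on $R^p$,*
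$$Q_f(\ell)\ge2\Phi\Big(\frac{\ell}{2\sqrt p}\Big)-1-o(1).$$

**Proof.** Let $J$ be the sum of $-\log f(X)$ and an independent standard exponential variable. Its density is $e^{-u}\rho(u)^p$, where $\rho(u)=|\{f\ge e^{-u}\}|^{1/p}$. By the Brunn–Minkowski inequality, $\rho$ is concave on $[u_*,\infty)$, where $u_*=-\log\sup f$; it is also continuous there. Let $u_0$ maximize the density of $J$. Then $p\rho'_+(u_0)\le\rho(u_0)$, and $p\rho'_-(u_0)\ge\rho(u_0)$ if $u_0>u_*$. At points of differentiability, concavity gives
$$\rho(u)\ge\rho(u_0)+\rho'(u)(u-u_0)\ge\rho'(u)(p+u-u_0),\qquad u>u_0,$$
$$0<\rho(u)\le\rho'_-(u_0)(p+u-u_0)\le\rho'(u)(p+u-u_0),\qquad u_*<u<u_0 .$$
So $u_*\ge u_0-p$, and $\rho(u)/(p+u-u_0)$ is nondecreasing to the left of $u_0$ and nonincreasing to the right.

Let $\Gamma$ have density $x^pe^{-x}/p!$ on $x>0$. We have shown that the density of $J-u_0$ relative to that of $\Gamma-p$ does not increase as one moves away from zero. Conditionally on either sign, $|J-u_0|$ is therefore stochastically smaller than $|\Gamma-p|$. Both conditional laws of $|\Gamma-p|/\sqrt p$ converge to the half-normal law. Hence $P\{|J-u_0|\le x\sqrt p\}\ge2\Phi(x)-1-o(1)$, uniformly in $x$ and $f$. The exponential summand is negligible on this scale. □

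**Corollary 1.** *Uniformly over log-concave densities,*
$$D_n(f)\ge2\Phi\Big(\frac{\sqrt p}{4N}\Big)-1-o(1).$$
*Thus, for fixed $z>0$, a mean error of at most $2\Phi(z)-1$ requires $n\ge(p/(16z^2))^{p/4}e^{-o(p)}$.*

**Proof.** Along a subsequence on which $\lambda$ is bounded, the right side tends to zero. Along one on which $\lambda\to\infty$, combine Theorem 1 with Lemma 3 and let $\theta\to0$. □

**3.** We now compute the least error in two situations. The upper bounds use the following standard truncation argument from information theory [18].

**Lemma 4.** *Let $K$ be nonrandom, let $Z$ have density $K$ and be independent of $X$, and put $Y=X+Z$. If $K(Z)/(n\,(f*K)(Y))\to0$ in probability, then $EV(f_{n,K},f*K)\to0$.*

**Proof.** Split $K(y-X_i)$ according to whether it exceeds $\varepsilon n(f*K)(y)$. The average of the smaller parts has variance at most $\varepsilon(f*K)(y)^2$. The average of the larger parts has mean absolute deviation at most twice its mean. Integration in $y$ gives
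$$EV(f_{n,K},f*K)\le\tfrac12\sqrt\varepsilon+P\{K(Z)>\varepsilon n(f*K)(Y)\}.\qquad\square$$

To check the hypothesis we use the fact that, for any set $B$ of finite positive measure,
$$P\{(f*K)(Y)<\varepsilon/|B|\}\le P\{Y\notin B\}+\varepsilon.\tag{7}$$

First let $f(x)=\prod_{j=1}^pg(x_j)$, where $g$ is a fixed bounded density on the line with finite variance. Then $\int g\log^2g<\infty$. Put $h=-\int g\log g$ and $v=e^{2h}/(2\pi e)$.

Let $C_0^2$ consist of the twice continuously differentiable functions $\chi$ on the line such that $\chi,\chi',\chi''$ vanish at infinity. Define
$$\Delta_\chi(z)=\int(\chi(x+z)-\chi(x))g(x)\,dx,\qquad \kappa=\sup\Big\{\tfrac12\Delta_\chi''(0):\ \chi\in C_0^2,\ \Delta_\chi\ge0,\ \operatorname{Var}_g\chi\le1\Big\}.$$
For $\chi_0=-g*\phi_1$ we have, with some $c_0>0$,
$$\Delta_{\chi_0}(z)=\frac1{2\pi}\int(1-\cos tz)|\hat g(t)|^2e^{-t^2/2}dt\ge c_0\min(z^2,1).\tag{8}$$
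Hence $\kappa>0$. If $g$ is positive and of class $C^2$ with $\int(g'')^2/g<\infty$, integration by parts gives $\kappa^2\le\frac14\int(g'')^2/g$.

**Theorem 2.** *Let $f(x)=\prod g(x_j)$, where $g$ is fixed and bounded, has finite variance, and has $\kappa<\infty$. Then*
$$D_n(f)=2\Phi\Big(\frac{\kappa v\sqrt p}{2N}\Big)-1+o(1).$$
*The same formula holds for the infimum of $EV(f_{n,K},f)$ over nonrandom nonnegative product kernels.*

**Proof.** We reduce the problem to testing $f$ against its shifts and use convex duality, as in minimax signal detection [19]. Passing to a subsequence, assume $\sqrt p/N\to c\in[0,\infty]$. If $c=\infty$, Theorem 1 and Chebyshev's inequality give $D_n(f)\to1$. So let $c<\infty$.

*Lower bound.* We may suppose $c>0$. Fix $0<x<\kappa vc$. Adding a small multiple of $\chi_0$ to a nearly optimal function and rescaling, we obtain $\chi$ such that $\Delta=\Delta_\chi$ satisfies
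$$\operatorname{Var}_g\chi=1,\qquad\Delta(z)\ge c_1\min(z^2,1),\qquad\kappa_1:=\tfrac12\Delta''(0)>\frac x{vc},$$
with $c_1>0$. Let $B=\{z:|z|\le2p,\ \sum\Delta(z_j)\le x\sqrt p\}$. With $b=\sqrt p/(2x)$, Laplace's method gives
$$|B|\le e^{p/2}\Big(\int_{-2p}^{2p}e^{-b\Delta}\Big)^p=\Big(\frac{2\pi ex}{\kappa_1\sqrt p}\Big)^{p/2}e^{o(p)}.$$
Hence $n|B|\le e^{p(h-2\varepsilon)}$ for some $\varepsilon>0$ and all large $p$.

Put $S(y)=p^{-1/2}\sum_j(\chi(y_j)-\int\chi g)$ and
$$H=\{y:S(y)\le x/2,\ |y|\le p,\ f(y)\le e^{-p(h-\varepsilon)}\}\setminus\bigcup_i(X_i+B).$$
The removed part has $f$-measure at most $e^{-\varepsilon p}$. By the central limit theorem and the law of large numbers, $\int_Hf=\Phi(x/2)+o(1)$ for every sample. For every $K$,
$$\int_Hf_{n,K}\le\frac1n\sum_i1\{|X_i|>p\}+\sup_{z\notin B,\ |z|\le2p}\frac1n\sum_i1\{S(X_i+z)\le x/2\}.\tag{9}$$
The first term has mean $o(1)$.

For $z\notin B$ the variable $S(X+z)$ has mean $\mu>x$. Its variance is bounded and equals
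$$1+O\Big(p^{-1}\sum_j\min(|z_j|,1)\Big)=1+O\big((\mu/\sqrt p)^{1/2}\big).$$
Use the Berry–Esseen theorem if $\mu\le p^{1/4}$, and Chebyshev's inequality otherwise. Uniformly in $z\notin B$, this gives
$$P\{S(X+z)\le x/2+\|\chi'\|_\infty/p\}\le\Phi(-x/2)+o(1).$$
The function $S$ has Lipschitz constant $\|\chi'\|_\infty$. The range of $z$ in (9) contains a $(1/p)$-net of $e^{O(p\log p)}$ points, while $n=N^{p/2}$ with $N\to\infty$. Hoeffding's inequality on this net bounds the mean of the supremum in (9) by $\Phi(-x/2)+o(1)$. Therefore $\liminf D_n(f)\ge2\Phi(x/2)-1$. Now let $x\uparrow\kappa vc$.

*Upper bound.* Let $\mathcal E=\{\chi\in C_0^2:\int\chi'g=0\}$. It contains every $\chi$ with $\Delta_\chi\ge0$. For $\chi\in\mathcal E$, the function $(1+z^{-2})\Delta_\chi(z)$ extends continuously to the compact space $R\cup\{\infty\}$, and by (8) it is strictly positive for $\chi=\chi_0$. The Lagrange multiplier theorem for convex problems with a strictly feasible point [20, §8.3] gives a finite measure $\nu\ge0$ on this space such that
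$$\tfrac12\Delta_\chi''(0)+\int(1+z^{-2})\Delta_\chi(z)\,d\nu(z)\le\kappa(\operatorname{Var}_g\chi)^{1/2},\qquad\chi\in\mathcal E .$$
By the Riesz representation theorem, the left side equals $\int\chi\psi g$ for some $\psi$ with $\int\psi g=0$ and $\|\psi\|:=(\int\psi^2g)^{1/2}\le\kappa$. Define
$$\mathcal L\chi(x)=\tfrac12\chi''(x)+b_0\chi'(x)+\int\Big[\chi(x+z)-\chi(x)-\frac{z\chi'(x)}{1+z^2}\Big]\frac{1+z^2}{z^2}\,d\nu(z),$$
with the integrand extended by continuity to $z=0$ and $z=\infty$. The identity
$$\int(\mathcal L\chi)\,g=\int\chi\psi g\tag{10}$$
holds on $\mathcal E$, and hence on all of $C_0^2$ for a suitable $b_0$. Apply it to $\chi(\cdot/R)$, where $\chi=1$ near zero, and let $R\to\infty$. This gives $\nu\{\infty\}=0$.

So $\mathcal L$ generates a Lévy process whose normal component at time $t$ has variance at least $t$. Let $k_t$ be the density of the process at time $t$, and put $g_t=g*k_t$. The semigroup preserves $C_0^2$, so (10) gives
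$$g_t-g=\int_0^t(\psi g)*k_s\,ds .$$
In particular $(g_t-g)/t\to\psi g$ in $L_1$ as $t\to0$. The Cauchy–Schwarz inequality gives $\int((\psi g)*k_s)^2/g_s\le\|\psi\|^2$, whence $\|\sqrt{g_t}-\sqrt g\|_2\le t\|\psi\|/2$. Convergence in measure on $\{g>0\}$, together with this norm bound, implies
$$(\sqrt{g_t}-\sqrt g)/t\to\tfrac12\psi\sqrt g\quad\text{in }L_2 .$$

Fix $\eta>0$ and take $K(z)=\prod k_t(z_j)$ with $t=(1+\eta)v/N$. By Le Cam's expansion for families differentiable in quadratic mean [21, Theorem 7.2], $\log((f*K)/f)(X)$ is asymptotically normal with mean $-\tau^2/2$ and variance $\tau^2$, where $\tau=(1+\eta)vc\|\psi\|$. Thus $f*K$ is contiguous to $f$, and $V(f*K,f)\to2\Phi(\tau/2)-1$.

It remains to check the hypothesis of Lemma 4. Fix $\varepsilon>0$. By contiguity, $Y$ lies in $\{f\ge e^{-p(h+\varepsilon)}\}$ with probability tending to one. By (7), so does the event $(f*K)(Y)\ge e^{-p(h+2\varepsilon)}$ hold.

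The set $\{K>(2\pi et)^{-p/2}e^{\varepsilon p}\}$ has volume at most $(2\pi et)^{p/2}e^{-\varepsilon p}$. All sets of this volume have $\phi_t$-measure $o(1)$, uniformly. Since $K$ is a mixture of shifts of $\phi_t$, the vector $Z$ avoids this set with probability tending to one. With probability tending to one, therefore,
$$\frac{K(Z)}{n(f*K)(Y)}\le(1+\eta)^{-p/2}e^{3\varepsilon p}.$$
For small $\varepsilon$ Lemma 4 applies, and $\limsup EV(f_{n,K},f)\le2\Phi((1+\eta)\kappa vc/2)-1$. Let $\eta\to0$. □

We turn to the most favourable density. For $u>1$ define
$$\Lambda(u)=\sup\sum_{k\ge0}P\{W_1+\dots+W_j\le uW_j\text{ for all }1\le j\le k\},\tag{11}$$
where the supremum is over independent identically distributed positive variables $W_j$. Set $\Lambda(1)=e$.

**Theorem 3.** *The function $\Lambda$ is nondecreasing, equals $e$ on $[1,2)$, and satisfies $\lfloor u\rfloor+1\le\Lambda(u)\le(\sqrt u+1)^2$. If $N\to u\in[1,\infty)$ and $\Lambda$ is continuous at $u$, then*
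$$\lim\inf_fD_n(f)=\lim\inf_{f,K}EV(f_{n,K},f)=\frac1{\Lambda(u)},$$
*where both limits exist and the infima are over all probability densities on $R^p$.*

**Proof.** *Properties of $\Lambda$.* For $1<u<2$ the event in (11) forces $W_1<\dots<W_k$, so its probability is at most $1/k!$. This value is approached when $\log W_j$ is uniform on a long interval. Monotonicity is now clear, and constant $W_j$ give the lower bound.

The sum in (11) is the mean index of the first violated inequality. Choose $w$ with $P\{W_1\le w\}\ge\eta$ and $P\{W_1\ge w\}\ge1-\eta$. After $\lfloor u\rfloor$ terms of size at least $w$, the next term of size at most $w$ causes a violation. So the sum is at most $u/(1-\eta)+1/\eta$. Take $\eta=1/(\sqrt u+1)$.

*Lower bound.* Fix $u<u_1<u_2$ and take $M=u_1^{p/2}$, so that $n/M\to0$. Choose $\theta\le1/8$ so small that $b:=1-(e^{5\theta}-1)u_1\ge u_1/u_2$. For a pair $(x,z)$ put
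$$s=f(x)^{-2/p},\qquad w=K(z)^{-2/p},\qquad s'=f(x+z)^{-2/p}.$$
The pair is retained exactly when $s'\le u_1w$. If it is $\beta$-regular, then
$$s'>e^{-4\theta}F_\beta,\qquad F_\beta=(s/\alpha)^\alpha(w/\beta)^\beta,\quad F_1=w .$$
For a retained $\frac12$-regular pair this gives $s/w\le u_1^2$.

We have $F_\beta=s+w$ at $\beta=w/(s+w)$, and $F_1\ge e^{-\theta}(s+w)$ if $s/w\le\theta$. By compactness there is a finite set of values $\beta$, containing $\frac12$ and depending only on $\theta$ and $u_1$, over which $\max F_\beta\ge e^{-\theta}(s+w)$ whenever $s/w\le u_1^2$. A retained pair that is regular for all these $\beta$ satisfies $s+w\le e^{5\theta}s'$, and therefore
$$s+bw\le s'\le u_2\,bw.\tag{12}$$

Given $K$, let $W_j$ be independent copies of $bK(Z)^{-2/p}$, where $Z$ has density $K$. Put
$$T(s)=\sum_{k\ge0}P\{s+W_1+\dots+W_j\le u_2W_j\text{ for all }1\le j\le k\}.$$
Then $T$ is nonincreasing, $T\le\Lambda(u_2)$, and
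$$T(s)=1+E\big[T(s+W_1);\ s+W_1\le u_2W_1\big].$$
Apply Lemma 1 with $\psi=T(f^{-2/p})/\Lambda(u_2)$. By (12) and the last identity,
$$V(f_{n,K},f)\ge\frac1{\Lambda(u_2)}+\int\psi f-\frac1n\sum_i\psi(X_i)-\sum_\beta\zeta_\beta-\frac nM .$$
Although $\psi$ depends on $K$, it is always a monotone function of $f$ with values in $[0,1]$. So $|\int\psi f-n^{-1}\sum\psi(X_i)|$ is at most the Kolmogorov statistic of $f(X_1),\dots,f(X_n)$, whose mean is $O(n^{-1/2})$ uniformly in $f$. Lemma 2 now gives $\inf_fD_n(f)\ge1/\Lambda(u_2)-o(1)$. Let $u_2\downarrow u$.

*Upper bound.* Let $\nu$ be a law with finite support in $(0,\infty)$, and let $s_0>0$. Let $\mathcal T$ be a finite set of words $\omega=w_1\dots w_k$ over this support, containing the empty word and all initial segments of its members. Put
$$\nu(\omega)=\prod\nu(w_j),\qquad s(\omega)=s_0+\sum w_j,\qquad L=\sum_{\omega\in\mathcal T}\nu(\omega),$$
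$$K=\sum_w\nu(w)\phi_w,\qquad f=L^{-1}\sum_{\omega\in\mathcal T}\nu(\omega)\phi_{s(\omega)} .$$
Label each observation by its component. Suppose that for each word $\omega w\in\mathcal T$, either $1+s(\omega)/w$ is a constant less than $u$, or $ps(\omega)/w\to0$.

For independent $X\sim\phi_s$ and $Z\sim\phi_w$, the variable $\log(\phi_w(Z)/\phi_{s+w}(X+Z))$ has mean $\frac p2\log(1+s/w)$ and variance $ps/(s+w)$. So Lemma 4 applies conditionally on the labels and gives
$$E\Big\|\frac1n\sum_{i\text{ labelled }\omega}\phi_w(\cdot-X_i)-L^{-1}\nu(\omega)\phi_{s(\omega w)}\Big\|_1\to0 .$$
Multiply by $\nu(w)$ and sum over $\omega w\in\mathcal T$. We find that $f_{n,K}$ dominates a function whose mean $L_1$ distance from $f-L^{-1}\phi_{s_0}$ tends to zero. Hence $EV(f_{n,K},f)\le1/L+o(1)$.

If $u>1$, fix $1<u_1<u_2<u$ and a law nearly attaining $\Lambda(u_1)$. Round $W_j$ upward to a power of $u_2/u_1$. The inequalities in (11) then persist with $u_2$ in place of $u_1$. With an arbitrarily small loss, keep only finitely many values of $k$ and of $W_j$. Let $\mathcal T$ consist of the words satisfying these inequalities, and take $s_0<(u-u_2)\min w$. This makes $L$ larger than any given number below $\Lambda(u_1)$. Let $u_1\uparrow u$.

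If $u=1$, take $s_0=1$, let $\nu$ be uniform on $\{p^2,p^4,\dots,p^{2m}\}$, and let $\mathcal T$ consist of the strictly increasing words. Then $L=(1+1/m)^m$, which tends to $e$ as $m\to\infty$. □

**4.** It remains to choose the window from the sample. In (1) take the Epanechnikov kernel and the window
$$K(x)=\frac{p+2}{2C_p}(1-|x|^2)_+,\qquad \hat a_n=\Big[(1+p^{-1/4})\min_{2\le i\le n}|X_i-X_1|\Big]^{-1}.\tag{13}$$
No pilot estimate of derivatives is involved. The relevant unknown is now the entropy of $f$, which nearest-neighbour distances are known to measure [22].

Besides (6) we use three facts about log-concave densities. Their convolutions are log-concave, and on the line those of unit variance are uniformly bounded (see [23]). If such densities converge weakly to a law with a density, the limit is log-concave and the convergence holds in $L_1$ [24, Proposition 2].

**Theorem 4.** *Let $f$ be log-concave and spherically symmetric about some point, and let $\lambda+\operatorname{Var}\log f(X)\to\infty$. Then the estimate given by (1) and (13) satisfies*
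$$EV(f_n(\cdot,\hat a_n),f)=D_n(f)+o(1)=Q_f(\lambda)+o(1).$$

**Proof.** Let the centre be the origin, so that $f$ is a nonincreasing function of $|x|$. The variable $\xi=\log(C_p|X|^p)$ has density $q(t)=e^tf(x)$, where $C_p|x|^p=e^t$. This density is log-concave, and
$$-\log f(X)=\xi-\log q(\xi).$$
Let $m$ and $\sigma$ be the mean and standard deviation of $\xi$. By (6) in dimension one, $\operatorname{Var}\log q(\xi)\le1$. So $\sigma$ differs from the standard deviation of $\log f(X)$ by at most 1, and $\sigma\le\sqrt p+1$.

We argue along subsequences. If $\lambda/(1+\sigma)\to\infty$, all three quantities tend to 1 by Theorem 1 and Chebyshev's inequality. Otherwise we may assume that $\sigma\to\infty$ and $\lambda/\sigma\to c<\infty$; then $1/N=O(p^{-1/2})$. We may also assume that the density of $(\xi-m)/\sigma$ converges in $L_1$ to a log-concave density $q_\infty$. The centred variable $-\log f(X)$, divided by $\sigma$, has the same limit law. Thus, for each $b>0$,
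$$Q_f(b\lambda)\to Q(bc),\qquad Q(\ell)=\sup_t\int_t^{t+\ell}q_\infty .$$
The function $Q$ is continuous, so Theorem 1 gives $\liminf D_n(f)\ge Q(c)$; this is trivial if $c=0$. We must show that the mean error of (13) is at most $Q(c)+o(1)$.

Define $r_0$ by $nC_pr_0^p=e^m$, and let $K_r(x)=r^{-p}K(x/r)$. We have
$$|X|=r_0\sqrt N(1+o_P(1)),\qquad\log f(X)=-m+O_P(\sqrt p).\tag{14}$$
Indeed, $\xi=m+O_P(\sqrt p)$ and $f(X)\le e^{-\xi}$, while the argument of (7), applied to $f$ and to balls, bounds $f(X)$ from below. Put
$$I=\big[r_0(1+\tfrac12p^{-1/4}),\ r_0(1+2p^{-1/4})\big].$$

*Nonrandom windows.* Take any sequence $r\in I$, let $Z$ have density $K_r$, and put $Y=X+Z$. Then $|Z|/r_0\to1$ in probability, and the cosine of the angle between $X$ and $Z$ is $O_P(p^{-1/2})$. By (14),
$$\xi':=\log(C_p|Y|^p)=\xi+\lambda(1+o_P(1))+O_P(\sqrt\lambda).$$
The density $f*K_r$ is spherically symmetric and log-concave, so $\xi'$ has a log-concave density. Hence the density of $(\xi'-m)/\sigma$ converges in $L_1$ to $q_\infty(\cdot-c)$. By spherical symmetry,
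$$V(f*K_r,f)\to V(q_\infty(\cdot-c),q_\infty)=Q(c).$$
The last equality holds because a log-concave density and its shift cross once.

By (7), $(f*K_r)(Y)\ge\exp(-m-2p^{2/3})$ with probability tending to one. For large $p$,
$$K_r\le\frac{p+2}2\,ne^{-m}(r_0/r)^p\le n\exp(-m-p^{3/4}/3).$$
Lemma 4 therefore applies. Since the sequence $r\in I$ was arbitrary,
$$\sup_{r\in I}EV(f_{n,K_r},f)\to Q(c).\tag{15}$$

*Uniformity in the window.* For $r\le r'$ we have $K_{r'}\ge(r/r')^pK_r$, so $V(K_r,K_{r'})\le p\log(r'/r)$. Replacing $I$ by a uniform grid of $p^2$ points thus changes $\sup_rV(f_{n,K_r},f)$ by $O(1/p)$. Changing one observation changes $V(f_{n,K_r},f)$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. As $p^2/n\to0$, (15) gives
$$E\sup_{r\in I}V(f_{n,K_r},f)\to Q(c).\tag{16}$$

*The selected window.* Let $\pi(x,r)=P\{|X-x|\le r\}$, and take $r=r_0(1\pm p^{-1/3})$. On the one hand,
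$$E\frac{\pi(X,r)}{f(X)}\le\int\pi(x,r)\,dx=C_pr^p .$$
On the other hand, $f(x+z)\ge f(x)$ on the cap $\{|z|\le r,\ z\cdot x\le-r^2/2\}$. If $d:=r/(2|x|)<1$, this cap contains a cone of volume
$$p^{-1}C_{p-1}r^p(1-d^2)^{(p-1)/2}(1-d).$$
Here $C_{p-1}\ge C_p/2$, and for $x=X_1$ we have $d^2=O_P(1/N)=O_P(p^{-1/2})$. With (14), the two bounds give
$$\log\big(n\pi(X_1,r)\big)=p\log(r/r_0)+O_P(\sqrt p).$$
This tends in probability to $+\infty$ or $-\infty$, according to the sign in $r$. Given $X_1$, the nearest-neighbour distance exceeds $r$ with probability $(1-\pi(X_1,r))^{n-1}$. So this distance lies between $r_0(1-p^{-1/3})$ and $r_0(1+p^{-1/3})$ with probability tending to one. Hence $P\{1/\hat a_n\in I\}\to1$. Since $V\le1$, the theorem follows from (16). □

**Corollary 2.** *For every nondegenerate normal density,*
$$D_n(f)=2\Phi\big(\sqrt{p/8}\;n^{-2/p}\big)-1+o(1),$$
*and (13) attains this value when the covariance is a multiple of the identity. Thus, for fixed $z>0$, the least error tends to $2\Phi(z)-1$ if and only if $n=(p/(8z^2))^{p/4}e^{o(p)}$. For $f$ proportional to $e^{-|x|}$, the bound of Corollary 1 is attained.*

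**Proof.** In the two cases $\log f(X)$ is asymptotically normal, with variance $p/2$ and $p$ respectively. Apply Theorem 4 and the affine invariance of $D_n(f)$. □

Note 1. The classical $L_2$ window cannot replace (13). For the standard normal density and the Epanechnikov kernel, the leading terms of the mean integrated square error are minimized by $a_n^0$, where [8, §4.3]
$$(a_n^0)^{p+4}=\frac{nC_p(4\pi)^{-p/2}}{8(p+4)} .$$
Let $\log n=o(p^2)$ and $a/a_n^0\to1$. The support of (1) then has volume at most $nC_pa^{-p}\le(4\pi)^{p/2}e^{o(p)}$, whereas $f(X)=(2\pi e)^{-p/2}e^{O_P(\sqrt p)}$. Since $4\pi<2\pi e$, we get $V(f_n(\cdot,a),f)\to1$. For $n=\lceil p^{p/3}\rceil$, for example, the error of $a_n^0$ tends to 1 and the error of (13) tends to 0.

Note 2. The exact formulas above have additive remainders $o(1)$. They determine the sample size needed for a fixed error, but not the rate at which a vanishing error decreases. Kernels taking negative values, including the product kernels of order greater than two in [1], are not covered.
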